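\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hw}{\hat{w}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Local Support Vector Machines:\\ A Short Proof of Pointwise Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganti and Gray showed that a Local Linear Support Vector Machine (LLSVM) trained at a test point $x_0$ eventually predicts the Bayes label of $x_0$. We give a one-page proof of their theorem. It compares the training objective of the LLSVM with that of a constant classifier, and applies Hoeffding's inequality to one explicit average of independent vectors. The proof needs fewer assumptions than the original and allows a wider range of parameters. As a consequence, LLSVMs are also globally Bayes consistent.
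\end{abstract}

\section{Introduction}
In binary classification one observes independent copies $(x_1,y_1),\ldots,(x_n,y_n)$ of a random pair $(x,y)\in\cX\times\{-1,+1\}$, where $\cX\subset\bbR^d$, and must predict the label of a test point $x_0$. A local support vector machine does this by training an SVM on the data near $x_0$~\cite{zhang2006,blanzieri2006}. Ganti and Gray~\cite{ganti2013} studied the version in which the SVM is linear and the data are weighted by a smoothing kernel. Their main result~\cite[Theorem 1]{ganti2013} is pointwise consistency: if the regularization $\lambda$ and the bandwidth $\sigma$ tend to zero slowly enough, then the prediction at $x_0$ is eventually that of the Bayes classifier.

Their proof, the only one we know of, first shows that a localized risk converges. This takes six lemmas, which identify the local Bayes rule, control the approximation error, relate the hinge risk to the 0-1 risk, and bound the estimation error by uniform stability~\cite{bousquet2002}. A geometric argument about halfspaces then leads from the risk back to the point $x_0$. We bound the prediction at $x_0$ directly, and need none of these steps. Our contributions are the following.
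\begin{itemize}
\item In Theorem~\ref{thm:main} (Section~\ref{sec:main}) we reprove pointwise consistency. The only outside results used are Hoeffding's inequality and the Borel--Cantelli lemma.
\item The same proof gives a stronger statement. It replaces the growth condition $n\lambda^2\sigma^{4d}/\ln^{1+\theta}n\to\infty$ by $n\lambda^2\sigma^{2d}/\ln n\to\infty$, and it requires no density, no differentiability and no condition on halfspaces.
\item In Corollary~\ref{cor:global} (Section~\ref{sec:global}) we deduce that the 0-1 risk of LLSVMs converges almost surely to the Bayes risk. This was left open in~\cite{ganti2013}.
\end{itemize}

\section{Formulation of LLSVMs}
For $x\in\bbR^d$ write $\bar x=(x,1)\in\bbR^{d+1}$, and let $L(t)=\max\{1-t,0\}$ be the hinge loss. Given $\lambda,\sigma>0$ and a smoothing kernel $K\geq0$, the LLSVM at $x_0$ is the minimizer $\hw$ over $\bbR^{d+1}$ of
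\begin{equation}\label{eq:llsvm}
F(w)=\frac{\lambda}{2}\|w\|^2+\frac1n\sum_{i=1}^n L(y_i\la w,\bar x_i\ra)\,K(x_i,x_0,\sigma).
\end{equation}
The minimizer exists and is unique because $F$ is strongly convex. The predicted label is $\sgn\la\hw,\bar x_0\ra$. As in~\cite{ganti2013}, the intercept is the last coordinate of $w$ and is penalized with the others.

\medskip\noindent\textbf{Related Work.} Zakai and Ritov~\cite{zakai2009} showed that every consistent method can be localized, and Hable~\cite{hable2013} proved universal consistency for regularized kernel methods trained on the nearest neighbours of the test point. SVMs trained on a finite family of regions are analysed in~\cite{dumpert2018,kohler2024}. These results measure error on average over test points, whereas our subject is problem~\eqref{eq:llsvm} at a prescribed point.

Our proof draws on two older ideas. The first is to replace a convex loss by a supporting line, so that only one vector average has to concentrate. This was done by Zhang~\cite{zhang2001} and Steinwart~\cite{steinwart2003}; see also~\cite[Chapters 5 and 6]{steinwart2008}. There the slopes come from the optimality condition of the population solution. The second is to compare a linear SVM with a constant classifier by means of dual multipliers. Rifkin, Pontil and Verri~\cite{rifkin1999} used such multipliers to characterize the data sets on which the SVM is constant. What we add is an explicit choice of multipliers, equation~\eqref{eq:a}, for which the vector average estimates the test point itself.

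\medskip\noindent\textbf{Notation.} Norms are Euclidean, and $\bbB(x_0,\sigma)$ is the closed ball of radius $\sigma$ about $x_0$. The law of $x$ is $\mu$, and $\eta(x)=\bbP[y=1\mid x]$. The Bayes label of $x_0$ is $\sgn(2\eta(x_0)-1)$; if $\eta(x_0)=1/2$, both labels are Bayes optimal and there is nothing to prove. The kernel mass at $x_0$ is $m_\sigma=\bbE K(x,x_0,\sigma)$. Finally $e=(0,\ldots,0,1)\in\bbR^{d+1}$ represents the constant classifier $+1$, since $\la e,\bar x\ra=1$ for all $x$.

\section{Pointwise Consistency of LLSVMs}\label{sec:main}
We make three assumptions at the test point $x_0$. Each follows from one of the assumptions A0--A4 of~\cite{ganti2013}.
\begin{itemize}
\item B1: \emph{$\eta$ is continuous at $x_0$.} Their A1 asks that $\eta$ be differentiable on $\cX$.
\item B2: \emph{There are $C,\sigma_0>0$ such that $0\leq K(x,x_0,\sigma)\leq C\sigma^{-d}\,\one[x\in\bbB(x_0,\sigma)]$ for all $x$ and all $\sigma\leq\sigma_0$.} Their A2 asks for this, and also for $\int K(x,x_0,\sigma)\,dx=1$.
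\item B3: \emph{$\liminf_{\sigma\to0}m_\sigma>0$.} Their A4 asks that $\inf_H\bbE\bigl[K(x,x_0,\sigma)\one[x\in H]\bigr]$ have a positive limit as $\sigma\to0$, where $H$ ranges over the halfspaces that contain at least half the volume of $\bbB(x_0,\sigma)$. This infimum is at most $m_\sigma$.
\end{itemize}
The theorem does not need their A0 (a compact domain and a density) or A3 (control of a Taylor remainder). For an example, let $\mu$ be uniform on $[-1,1]^d$, let $K(\cdot,x_0,\sigma)$ be the uniform density on $\bbB(x_0,\sigma)$, and let $x_0$ be a corner of the cube. Then $m_\sigma=4^{-d}$ for small $\sigma$, so B3 holds, although the halfspace condition fails at $x_0$.

\begin{theorem}\label{thm:main}
Let $x_0\in\cX$ satisfy B1--B3 and $\eta(x_0)\neq1/2$. Let $\lambda=\lambda_n$ and $\sigma=\sigma_n$ be any sequences of positive numbers with
\begin{equation}\label{eq:rate}
\lambda\to0,\qquad\sigma\to0,\qquad\frac{n\lambda^2\sigma^{2d}}{\ln n}\to\infty.
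\end{equation}
Then, with probability one, there is an $n_0$ such that $\sgn\la\hw,\bar x_0\ra=\sgn(2\eta(x_0)-1)$ for all $n\geq n_0$.
\end{theorem}

\subsection{Discussion of Theorem~\ref{thm:main}}
Ganti and Gray assume that $\lambda,\sigma\to0$ and $n\lambda^2\sigma^{4d}/\ln^{1+\theta}n\to\infty$ for some $\theta>0$. Every such pair of sequences satisfies~\eqref{eq:rate}, so Theorem~\ref{thm:main} contains their theorem.

Our wording makes explicit two points that are implicit in theirs. First, the conclusion holds almost surely and $n_0$ depends on the sample. This cannot be avoided: whenever $\mu(\bbB(x_0,\sigma))<1$, the ball contains no training point with positive probability, and then $\hw=0$. Second, A4 is stated for $\mu$-almost every point, and the theorem concerns the points at which it holds. Some such restriction is necessary, since outside the support of $\mu$ we again have $\hw=0$ for small $\sigma$.

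\subsection{Overview and Proof of Theorem~\ref{thm:main}}
Suppose that the Bayes label is $+1$. The constant classifier $e$ places every positive example exactly at the kink of the hinge loss, where we are free to choose the slope of a supporting line. Positive examples are the majority near $x_0$, so we can choose their slopes to cancel those of the negative examples on average, leaving a surplus of exactly $\lambda$. The data term of $F(w)-F(e)$ is then at least $\lambda\la e-w,V\ra$, where $V$ is an average that is close to $\bar x_0$. Roughly speaking, a wrong prediction at $x_0$ therefore costs $\lambda$, while it saves at most $\lambda/2$ in the penalty. Lemma~\ref{lem:compare} makes this comparison precise, and Lemma~\ref{lem:conc} shows that $V$ is close to $\bar x_0$.

Abbreviate $K(x)=K(x,x_0,\sigma)$, $m=m_\sigma$ and $\bbB=\bbB(x_0,\sigma)\cap\cX$. In both lemmas we assume B2 and
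\begin{equation}\label{eq:small}
\sigma\leq\min\{\sigma_0,1/6\},\qquad m>0,\qquad 2\eta(x)-1\geq\lambda/m\quad\text{for all }x\in\bbB.
\end{equation}
Put $a(x,y)=0$ for $x\notin\bbB$, and for $x\in\bbB$ put
\begin{equation}\label{eq:a}
a(x,-1)=-1,\qquad a(x,+1)=\frac{1-\eta(x)+\lambda/m}{\eta(x)}.
\end{equation}
By~\eqref{eq:small} we have $0\leq a(x,+1)\leq1$. Define
\[
V=\frac1{n\lambda}\sum_{i=1}^n a(x_i,y_i)K(x_i)\,\bar x_i,\qquad r=V-\bar x_0.
\]

\begin{lemma}\label{lem:compare}
For every sample, $\la\hw,\bar x_0\ra\geq\frac12-\|r\|-\frac12\|r\|^2$.
\end{lemma}
\begin{proof}
For all $x\in\bbB$, $y\in\{-1,+1\}$ and $t\in\bbR$,
\[
L(yt)-L(y)\geq a(x,y)(1-t).
\]
Indeed, for $y=+1$ this reads $\max\{1-t,0\}\geq a(x,+1)(1-t)$, and for $y=-1$ it reads $\max\{1+t,0\}-2\geq t-1$. Apply it with $t=\la\hw,\bar x_i\ra$ to each $x_i\in\bbB$; the other points have weight zero. As $\hw$ minimizes $F$,
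\[
0\geq\frac{F(\hw)-F(e)}{\lambda}\geq\frac12\|\hw\|^2-\frac12+\la e-\hw,V\ra.
\]
Substituting $V=\bar x_0+r$ and $\la e,\bar x_0\ra=1$, and completing the square, we get
\[
\la\hw,\bar x_0\ra\geq\frac12+\la e,r\ra+\frac12\|\hw-r\|^2-\frac12\|r\|^2\geq\frac12-\|r\|-\frac12\|r\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:conc}
With $R=1+\|x_0\|$,
\[
\bbP\Bigl[\|r\|>\frac13\Bigr]\leq2(d+1)\exp\Bigl(-\frac{n\lambda^2\sigma^{2d}}{72(d+1)C^2R^2}\Bigr).
\]
\end{lemma}
\begin{proof}
For $x\in\bbB$, definition~\eqref{eq:a} gives $\bbE[a(x,y)\mid x]=\eta(x)a(x,+1)-(1-\eta(x))=\lambda/m$. Hence
\[
\bbE V=\frac{\bbE[K(x)\bar x]}{\bbE K(x)}
\]
is a weighted average of points within distance $\sigma$ of $\bar x_0$, and $\|\bbE V-\bar x_0\|\leq\sigma\leq1/6$. So if $\|r\|>1/3$, one of the $d+1$ coordinates of $V$ differs from its mean by more than $s=1/(6\sqrt{d+1})$. Each coordinate is an average of $n$ i.i.d.\ variables bounded in absolute value by $b=CR/(\lambda\sigma^d)$. Hoeffding's inequality~\cite{hoeffding1963} states that such an average differs from its mean by more than $s$ with probability at most $2\exp(-ns^2/(2b^2))$. Summing over the coordinates gives the claim.
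\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.} Reversing all labels replaces $\eta$ by $1-\eta$ and $\hw$ by $-\hw$, so we may assume $\eta(x_0)>1/2$. By B1, $\inf_{\bbB}(2\eta-1)\to2\eta(x_0)-1>0$, and by B3, $\lambda/m\to0$. Thus~\eqref{eq:small} holds for all large $n$. By~\eqref{eq:rate}, the bound in Lemma~\ref{lem:conc} is at most $n^{-2}$ for all large $n$. The Borel--Cantelli lemma shows that, almost surely, $\|r\|\leq1/3$ for all large $n$. Lemma~\ref{lem:compare} then gives $\la\hw,\bar x_0\ra\geq\frac12-\frac13-\frac1{18}=\frac19>0$.\qed

\section{Global Consistency of LLSVMs}\label{sec:global}
When $\mu$ has a density and the kernel integrates to one, B3 holds automatically at $\mu$-almost every point. We can therefore integrate Theorem~\ref{thm:main} over the test point. Let $g_n(x_0)$ be the LLSVM prediction at $x_0$ and let $g^*$ be the Bayes classifier, with ties resolved as $+1$ in both. We take $K$ to be jointly measurable in its first two arguments. Then $\hw$, the unique minimizer of a function that is continuous in $w$, is jointly measurable in $x_0$ and the sample $S_n=((x_i,y_i))_{i\leq n}$.

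\begin{corollary}\label{cor:global}
Suppose that $\mu$ has a density, and that B1, B2 and $\int K(x,x_0,\sigma)\,dx=1$ hold for $\mu$-almost every $x_0$. (This is the case under A0--A2 of~\cite{ganti2013}.) If~\eqref{eq:rate} holds, then
\[
\bbP[g_n(x)\neq y\mid S_n]\to\bbP[g^*(x)\neq y]\quad\text{almost surely.}
\]
\end{corollary}
\begin{proof}
Let $p$ be the density. By the Lebesgue differentiation theorem, for $\mu$-almost every $x_0$ we have $p(x_0)>0$ and
\[
|m_\sigma-p(x_0)|\leq C\sigma^{-d}\int_{\bbB(x_0,\sigma)}|p(x)-p(x_0)|\,dx\to0\qquad(\sigma\to0),
\]
so B3 holds. Put $D_n(x_0)=|2\eta(x_0)-1|\,\one[g_n(x_0)\neq g^*(x_0)]$. By Theorem~\ref{thm:main}, for $\mu$-almost every $x_0$ we have $D_n(x_0)\to0$ almost surely. By Fubini's theorem, almost surely $D_n\to0$ $\mu$-almost everywhere. The excess risk of $g_n$ equals $\int D_n\,d\mu$~\cite[Theorem 2.2]{devroye1996}, and this tends to zero by dominated convergence.
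\end{proof}

\section{Discussion and Open Problems}
The only property of the LLSVM used to prove Theorem~\ref{thm:main} is that its objective value is no larger than that of the two constant classifiers $\pm e$. The theorem therefore holds for every approximate solver that passes this test. The proof also gives a finite-sample guarantee: once~\eqref{eq:small} holds, the probability of disagreeing with the Bayes classifier at $x_0$ is at most the bound in Lemma~\ref{lem:conc}.

We do not claim that the growth condition~\eqref{eq:rate} is sharp. Also, the multipliers~\eqref{eq:a} require $2\eta-1$ to keep one sign near $x_0$. It would be interesting to find an equally short proof of global consistency for an arbitrary measurable $\eta$.

\end{document}
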